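# How Many Stages Does Information Gathering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that polls correlated demands before making a decision would like to choose each poll after seeing the previous answer, but it can usually afford only a few rounds. We determine the worst-case price of this restriction for Gaussian uncertainty. Suppose the cost is linear in a vector $\theta$ with covariance $\Sigma$, and 1-Lipschitz. Then every sequential policy can be run in $r$ rounds, with no additional polls, at a loss of at most $4(\operatorname{tr}\Sigma^{1/3})^{3/2}/r$. The bound does not depend on the number of variables, the polling budget, the noise, or the constraints on polling. A truncated form of it is tight up to an absolute constant for every $\Sigma$ and every $r$. We then remove the prior. For $T$ decisions whose Gaussian outcomes depend linearly on $p$ unknown parameters, $\Theta((p\log T)^{3/2})$ rounds are sufficient, and in the worst case necessary, to reproduce the law of a policy's decisions to a small fixed error. Polynomially many rounds in $p\log T$ suffice for logit and Poisson demand. All upper bounds are constructive and treat the policy as a black box.

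## 1. Introduction

Decisions often determine what the decision maker learns next. A price determines which point of a demand curve is observed, and a survey determines which market is understood. In principle one should revise the plan after every observation. In practice, surveys are commissioned in batches and schedules are updated a few times a day. This paper asks how much that costs.

Consider a retailer with thousands of locations and a budget of a thousand polls. The best sequential policy has a thousand decision stages, and any answer may redirect all later polls. If the retailer fixes a hundred polls at a time, some will turn out to be the wrong ones, and no budget remains to correct them.

We show that, under Gaussian uncertainty, the number of polls is irrelevant. The number of stages needed is governed by the spectrum of the uncertainty that enters the cost.

### 1.1 Information Gathering

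Cristian, Harsha, Perakis and Quanz (2025) bring information gathering into end-to-end learning as a two-stage problem: choose what to poll, observe it, and decide. They point out that a poll leaves the random variables unchanged but changes the forecast, so the problem is one of endogenous uncertainty. Their electricity example allows one update of a generation schedule. They do not compare such models with fully sequential ones.

Their observation suggests how to do so. Under a Gaussian law, a poll moves the forecast by a centered Gaussian increment, and the choice of poll affects only the covariance of that increment. Increments from different polls can therefore be pooled and divided again. We keep a stock of forecast increments and use it to answer the sequential policy's questions immediately. We carry out the same polls for real, and their answers later replenish the stock. The main difficulty is to build up enough stock in every direction without knowing what the policy will ask.

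### 1.2 Contributions

1. We find the worst-case loss from using $r$ rounds, up to an absolute constant, for every covariance and every $r$ (Theorem 1). This covers linear and concave Lipschitz costs, and the upper bound extends to smooth costs. The batched policy makes polls and decisions with exactly their original distribution.
2. For arbitrary Lipschitz costs, including newsvendor costs, we obtain the isotropic rate of Theorem 1 up to one logarithm (Theorem 2).
3. Without a prior, we reproduce any policy in a linear Gaussian model to Hellinger distance of order $(p\log T)^{3/2}/r$. We prove a matching lower bound, including the logarithm (Theorem 3).
4. We extend the simulation to logit, multinomial logit and Poisson outcomes (Theorem 4).

### 1.3 Related Work

The value of information goes back to Howard (1966), and optimizing it is hard in general (Krause and Guestrin 2009). Frazier et al. (2009) study one-step policies for correlated Gaussian beliefs. Liang et al. (2022) give conditions under which optimal acquisition ignores past outcomes when the payoff-relevant state is one-dimensional. Gupta et al. (2017) allow constraints as general as ours, and prove constant-factor adaptivity gaps for independent variables and submodular objectives.

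Work on batched learning designs algorithms that recover sequential regret rates or efficiency bounds for particular objectives (Desautels et al. 2014, Perchet et al. 2016, Li and Scarlett 2022, Ma et al. 2026, Li and Simchi-Levi 2026). We instead compare with an arbitrary policy on the same instance. For controlled diffusions, Krylov (1999) and Jakobsen et al. (2019) bound the loss from $r$ piecewise constant decisions by $r^{-1/6}$ and $r^{-1/4}$. Adusumilli (2025) uses diffusion approximations to study batched bandit experiments. These comparisons use a fixed time grid, whereas our policies choose when to update.

The closest idea we know is the queue method of Joulani et al. (2013), which serves a bandit algorithm from stored samples of each arm. Komiyama et al. (2022) use a related delayed tracking scheme. Queues require repeated pulls of the same arm, while our polls may all be different. Splitting a Gaussian variable into independent parts is classical (see Neufeld et al. 2024). We also borrow determinant counting from Abbasi-Yadkori et al. (2011), and the manufacture of a little extra data from sample amplification (Axelrod et al. 2020). To our knowledge, the stocking rule behind Theorem 1 and the sharp tradeoffs without extra polls are new.

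## 2. Information gathering in rounds

There are $T$ steps. At step $t$ we take an action $w_t$, which generates an outcome $z_t$. The sequence $w=(w_1,\dots,w_T)$ must lie in a given set $\mathcal W$, whatever the outcomes. This set is arbitrary. It can encode budgets, routes, ramping limits and, through null actions, stopping. At the end we choose a decision $v$ and pay $c(w,v,\theta)$, where $\theta\in\mathbb R^p$. Policies may use private random coins.

**Definition 1 (Rounds).** A *reading* reveals the outcomes of all actions taken so far. An *$r$-round policy* takes at most $r$ readings. Its actions, reading times and final decision depend only on its coins and the outcomes already read. A *sequential* policy reads after every step.

The two-stage model is the case $r=1$. Write $V_r$ for the infimum of the expected cost over $r$-round policies, so $V_T$ is the sequential optimum.

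**Assumption 1 (Gaussian polling).** The action set is finite, and action $j$ has outcome $Z_j$. The vector $(\theta,Z)$ has a known Gaussian law with $\mathbb E\theta=0$. The covariance $\Sigma$ of $\theta$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_p^2$. The function $c(\cdot,\cdot,0)$ is bounded.

The variables $Z_j$ may be arbitrarily many, arbitrarily correlated, and noisy or exact. Contextual features are handled by conditioning on them. Throughout, $|\cdot|$ is the Euclidean norm, and $c_0,C$ are positive absolute constants that may change from line to line.

**Innovations.** Let $o_t$ be $z_t$ centered and scaled by its conditional mean and standard deviation given earlier outcomes. Let $a_t$ be its conditional covariance with $\theta$. If $z_t$ is already known, take $a_t=0$ and let $o_t$ be a fresh standard normal variable. The vector $a_t$ depends only on $w_1,\dots,w_t$. Under any policy the $o_t$ are independent standard normals, and

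$$\theta\mid\text{coins and all outcomes}\ \sim\ \mathcal N\Big(\sum_t a_to_t,\ \Sigma_T\Big),\qquad \Sigma_t=\Sigma-\sum_{s\le t}a_sa_s^\top\succeq0. \tag{1}$$

For a fixed action sequence this is Gram–Schmidt orthogonalization. It extends to policies because, given the coins, the choice of $w_1,\dots,w_t$ depends only on $o_1,\dots,o_{t-1}$. We may therefore regard a policy as receiving $o_t$ in place of $z_t$.

### 2.1 Algorithms

Our algorithm holds a random vector $\xi$, the *stock*, together with its covariance $R$. A *schedule* specifies an initial covariance $R_0$, withdrawal vectors $b_t$, and reading times. Its choices at step $t$ depend only on $w_1,\dots,w_t$. It is *solvent* if $R\succeq0$ at all times. Below, $R^\dagger$ is the pseudoinverse.

> **Algorithm 1: Replay of a sequential policy $\pi$**
>
> Draw $\xi=\xi_0\sim\mathcal N(0,R_0)$ and set $R=R_0$. For $t=1,\dots,T$:
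>
> 1. Obtain $w_t$ from $\pi$ and execute it.
> 2. *Withdraw.* With a fresh $g_t\sim\mathcal N(0,1)$, set
> $$y_t=b_t^\top R^\dagger\xi+(1-b_t^\top R^\dagger b_t)^{1/2}g_t,\qquad \xi\leftarrow\xi-b_ty_t,\qquad R\leftarrow R-b_tb_t^\top.$$
> 3. Give $y_t$ to $\pi$ in place of $o_t$.
>
> A reading may be scheduled just before or after a withdrawal. At a reading, *deposit* each executed step $s$ not yet deposited: $\xi\leftarrow\xi+a_so_s$ and $R\leftarrow R+a_sa_s^\top$.
>
> Return the final decision of $\pi$.

With $b_t=a_t$ the stock would never grow. Withdrawing less lets it grow, which permits longer batches but distorts the forecast. Our main schedule takes

$$b_t=\Gamma(I+\Gamma)^{-1}a_t,$$

where the matrix $\Gamma$ starts at zero and increases at each reading. It saves heavily in directions with little stock and lightly elsewhere.

### 2.2 Guarantees

Define

$$\Psi_r(\Sigma)=\min_{0\le k\le p}\left\{\frac1r\Big(\sum_{i\le k}\sigma_i^{2/3}\Big)^{3/2}+\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2}\right\}.$$

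Thus $\Psi_r(\Sigma)\le(\operatorname{tr}\Sigma^{1/3})^{3/2}/r$, and $\Psi_r(\sigma^2I)\asymp\sigma\sqrt p\,\min\{1,p/r\}$.

Call a cost *$(L,\beta)$-regular* if, for each $(w,v)$, it is $L$-Lipschitz in $\theta$ and $c(w,v,\theta)-\beta|\theta|^2/2$ is concave in $\theta$. Any optimization problem with uncertain linear objective coefficients has $\beta=0$. Here and below, "linear" allows a constant term.

**Theorem 1.** *Let $r\ge1$.*

*(a) Under Assumption 1, every sequential policy has an $r$-round replay with the same law of $(w,v)$. For every $(L,\beta)$-regular cost, the replay increases the expected cost by at most*

$$4\big(L+\beta\sqrt{\operatorname{tr}\Sigma}\big)\,\Psi_r(\Sigma).$$

*(b) For every $\Sigma$ there is an instance of Assumption 1, with cost linear and 1-Lipschitz in $\theta$, for which $V_r-V_T\ge c_0\Psi_r(\Sigma)$.*

*(c) If $p\ge3$, part (b) also holds with a cost that does not depend on $w$, provided $\Sigma$ is replaced in the bound by $\operatorname{diag}(\sigma_3^2,\sigma_6^2,\dots)$.*

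The worst-case value of $V_r-V_T$ for linear costs is therefore $\Theta(L\Psi_r(\Sigma))$. Part (c) shows that the isotropic rate persists when polls matter only through what they reveal.

Newsvendor costs have convex kinks and are not regular. A different schedule handles them.

**Theorem 2.** *Under Assumption 1, every sequential policy has an $r$-round replay with the same law of $(w,v)$ that changes the expectation of every $L$-Lipschitz cost by at most*

$$CL\sigma_1\,\frac{p^{3/2}\log(2+r/p)}{r}.$$

**Remark 1.** Some distributional assumption is necessary, even for $p=1$. Place independent uniform pointers at the internal nodes of an $m$-ary tree with $T$ levels, and fair signs at its leaves. Let $\theta$ be the sign reached from the root. Then $T$ sequential polls determine $\theta$. As $m\to\infty$, a batch of at most $T$ polls advances more than one level with vanishing probability. Hence $T-1$ rounds reveal essentially nothing about $\theta$.

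## 3. Endogenous uncertainty without a prior

We now treat $\theta$ as a fixed unknown parameter and seek one replay that works for all its values. The action set may be any Borel space.

**Assumption 2 (Linear Gaussian response).** Given the past, the outcome of step $t$ is $o_t\sim\mathcal N(\langle h_t,\theta\rangle,1)$. The vector $h_t$ is a known function of $w_1,\dots,w_t$, and $\sum_t|h_t|^2\le S$ on every feasible sequence.

This includes demand that is linear in known functions of prices and features. Exogenous features may arrive over time, since we can condition on their sequence and the algorithm never looks ahead.

Let $P_\theta$ and $Q_\theta$ be the laws of $(w,v)$ under the sequential and the $r$-round policy. Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation distance lies between $d_H^2/2$ and $d_H$, and $d_H^2$ is at most the Kullback–Leibler divergence.

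**Theorem 3.** *Let $G=p\log(3+rS)$.*

*(a) Under Assumption 2, for every sequential policy there is an $r$-round policy such that, for all $\theta$,*

$$d_H(P_\theta,Q_\theta)\le\frac{3G\sqrt{G+|\theta|^2}}{r}.$$

*(b) Let $n\ge C$, let $p,r\le\sqrt n$, and let $T=S=pn$. There are an instance with $|h_t|=1$ and a sequential policy such that every $r$-round policy satisfies*

$$\mathbb E_{\theta\sim\mathcal N(0,I)}\,d_H^2(P_\theta,Q_\theta)\ge c_0\min\{1,G^3/r^2\}.$$

Averaging the square of (a) over the same prior gives $18G^3/r^2$, so the bounds match. When $|h_t|\le1$ and $|\theta|^2=O(p\log T)$, part (a) says that $O((p\log T)^{3/2}/\delta)$ rounds preserve the probability of every event concerning the decisions to within $\delta$. Any high-probability guarantee on those decisions transfers, with failure probability larger by $\delta$.

## 4. Application to polling, scheduling and pricing

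**Polling a demand field.** Suppose the allocation cost is linear and 1-Lipschitz, $\sigma_i\asymp i^{-\alpha}$, and $p\ge2r$. By Theorem 1, the worst-case loss has order $1/r$ if $\alpha>3/2$. It has order $r^{1/2-\alpha}$ if $1/2<\alpha<3/2$. Neither rate depends on the number of locations.

**Electricity scheduling.** Let demand in period $t$ be $\mu_t+\langle f_t,\theta\rangle$ plus independent $\mathcal N(0,\varsigma^2)$ noise, with $|f_t|\le1$. Generation is chosen from a finite menu before demand occurs. Shortage and excess have unit costs $\gamma_s$ and $\gamma_e$. After integrating out the noise, the average cost is regular with $L=\max\{\gamma_s,\gamma_e\}$ and $\beta=(\gamma_s+\gamma_e)/(\varsigma\sqrt{2\pi})$. Hence $r$ schedule updates lose $O(1/r)$ against updating every period. This holds under any operating constraints, however finely the day is divided.

**Pricing and assortment.** Purchase data are discrete. Suppose $z_t\in\mathbb R^k$ has conditional density $\exp(\langle u_t,z\rangle-A(u_t))$ with respect to a fixed measure, where $u_t=X_t^\top\theta$. The matrix $X_t$ is a known function of the actions so far, $\|X_t\|_F\le1$, and $|\theta|\le B$. Assume $A$ is finite, with positive definite Hessian, on a neighborhood of the closed ball of radius $B$. Logit, multinomial logit and Poisson demand have this form.

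**Theorem 4.** *In this model, let $\delta\in(0,1)$. For every sequential policy there is a policy with at most $C_{A,B}\,(p\log(3+T))^9/\delta^8$ rounds such that $P_\theta$ and $Q_\theta$ are within total variation distance $\delta$ for all $|\theta|\le B$.*

## 5. Conclusion

Under Gaussian uncertainty, a model with few stages is an accurate substitute for fully sequential information gathering, and $\Psi_r(\Sigma)$ measures its worst-case loss for linear costs. A policy can be designed or trained as if feedback were immediate, and then deployed in batches with no extra polls.

The reduction does not compute a good sequential policy. It needs the freedom to choose reading times, and it covers constraints on actions but not on realized outcomes. We do not know whether the logarithm in Theorem 2 is necessary, and the exponents in Theorem 4 are not optimized.

## Appendix. Proofs

### A.1 The stock

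We treat Assumptions 1 and 2 together. Suppose $o_t\sim\mathcal N(\langle a_t,\vartheta\rangle,1)$ given the past. Under Assumption 1, $\vartheta=0$. Under Assumption 2, $a_t=h_t$ and $\vartheta=\theta$. Let $\mathcal G_t$ be generated by the coins of $\pi$ and $y_1,\dots,y_t$. Put

$$\bar R=R_0+\sum_t(a_ta_t^\top-b_tb_t^\top).$$

**Lemma 1.** *Suppose the schedule is solvent and the stock starts from $\xi_0\sim\mathcal N(R_0\vartheta,R_0)$. Then*

$$y_t\mid\mathcal G_{t-1}\sim\mathcal N(\langle b_t,\vartheta\rangle,1),\qquad \xi_0+\sum_t(a_to_t-b_ty_t)\ \Big|\ \mathcal G_T\sim\mathcal N(\bar R\vartheta,\bar R).$$

*This remains true if $\pi$ is given any $\mathcal G_t$-measurable value in place of $y_t$.*

*Proof.* We maintain the following invariant. Given the coins of $\pi$ and the withdrawals so far, $\xi\sim\mathcal N(R\vartheta,R)$, each undeposited $o_s$ is $\mathcal N(\langle a_s,\vartheta\rangle,1)$, and these variables are independent.

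Executing an action and making a deposit both preserve the invariant. At a withdrawal, solvency gives $bb^\top\preceq R$. Hence $b$ lies in the range of $R$ and $b^\top R^\dagger b\le1$. The pair $(y,\xi)$ is Gaussian, with $\mathbb Ey=\langle b,\vartheta\rangle$, $\operatorname{Var}y=1$ and $\operatorname{Cov}(\xi,y)=b$. So $\xi-by$ is independent of $y$ and has law $\mathcal N((R-bb^\top)\vartheta,R-bb^\top)$. This proves the invariant and the first claim. A notional final deposit gives the second. ∎

Under Assumption 1 the $y_t$ are therefore independent standard normals. The transcript seen by $\pi$, and in particular $(w,v)$, has its original law. The residual $\theta-\sum_ta_to_t$ is $\mathcal N(0,\Sigma_T)$ given all coins and outcomes, and $\Sigma_T$ is $\mathcal G_T$-measurable. Thus

$$\theta+\xi_0\mid\mathcal G_T\ \sim\ \mathcal N\Big(\sum_tb_ty_t,\ \Sigma_T+\bar R\Big). \tag{2}$$

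**Splitting steps.** We may assume that the $|a_t|$ are as small as we wish. Replace a step $(a,o)$ by $m$ substeps with vectors $a/\sqrt m$ and outcomes $o/\sqrt m+g_j-\bar g$. Here the $g_j$ are fresh standard normals with average $\bar g$. These outcomes are independent $\mathcal N(\langle a,\vartheta\rangle/\sqrt m,1)$ variables, and their sum is $\sqrt m\,o$. The action is executed at the first substep. After the last substep, $\pi$ receives the sum of its $m$ inputs divided by $\sqrt m$. Splitting changes neither $\sum_t a_ta_t^\top$ nor $\sum_t a_to_t$.

### A.2 Proof of Theorem 1(a)

Work in an eigenbasis of $\Sigma$, and let $k$ attain the minimum in $\Psi_r$. Setting the coordinates beyond $k$ to zero in the cost changes any policy's expected cost by at most $L(\sum_{i>k}\sigma_i^2)^{1/2}$. We pay this twice and replace $\theta$ by its first $k$ coordinates.

Let $\tau=\sum_{i\le k}\sigma_i^{2/3}$. If $\tau=0$, give $\pi$ independent standard normals and take no readings. Otherwise set $\lambda=2(2\tau/r)^{3/2}$, and split steps so that $|a_t|^2\le\lambda^2/2$.

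**The schedule.** Start with $R_0=0$ and $\Gamma=0$. Keep $\Gamma$ fixed within a batch, and set

$$u_t=\lambda^{-1}(I+\Gamma)^{-1}a_t,\qquad b_t=\lambda\Gamma u_t=a_t-\lambda u_t.$$

Let $N$ be the sum of $u_tu_t^\top$ over the current batch. After the withdrawal at which $\operatorname{tr}N$ first reaches $1/2$, take a reading, replace $\Gamma$ by $\Gamma+N$, and begin a new batch. Since $|u_t|^2\le1/2$, we always have $N\preceq I$.

**Solvency.** We claim that $R\succeq\lambda^2\Gamma^2$ at the start of every batch. This holds initially. If it holds for a batch, that batch withdraws $\lambda^2\Gamma N\Gamma\preceq\lambda^2\Gamma^2$ and so is solvent. After the deposits, the net change in $R/\lambda^2$ is

$$(I+\Gamma)N(I+\Gamma)-\Gamma N\Gamma=N+\Gamma N+N\Gamma\succeq(\Gamma+N)^2-\Gamma^2,$$

because $N\succeq N^2$. The claim follows by induction.

**Number of readings.** Close the last batch notionally. Then $\bar R\succeq\lambda^2\bar\Gamma^2$, where $\bar\Gamma=\sum_tu_tu_t^\top$. By (1), $\sum_ta_{ti}^2\le\sigma_i^2$. Cauchy–Schwarz now gives

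$$\lambda^2(\bar\Gamma_{ii})^2\le\bar R_{ii}=\sum_t(a_{ti}^2-b_{ti}^2)\le2\lambda\sum_ta_{ti}u_{ti}\le2\lambda\sigma_i(\bar\Gamma_{ii})^{1/2}. \tag{3}$$

Hence $\bar\Gamma_{ii}\le(2\sigma_i/\lambda)^{2/3}$ and $\operatorname{tr}\bar\Gamma\le r/2$. Each reading contributes at least $1/2$ to this trace, so there are at most $r$ readings.

**Cost.** Put $D=4\tau^{3/2}/r$. On every path,

$$\sum_t|a_t-b_t|^2=\lambda^2\operatorname{tr}\bar\Gamma\le D^2,\qquad \operatorname{tr}\bar R\le2D\sqrt{\operatorname{tr}\Sigma}.$$

The second bound follows by summing (3) and applying Cauchy–Schwarz.

Compare (1) and (2) at the same transcript, noting that $\xi_0=0$. By Jensen's inequality applied to $c-\beta|\theta|^2/2$, the extra covariance $\bar R$ raises the conditional expected cost by at most $\beta\operatorname{tr}\bar R/2$. The shift of the mean raises it by at most $L|\sum_t(a_t-b_t)y_t|$. This sum is a martingale with second moment at most $D^2$. The total increase is at most $(L+\beta\sqrt{\operatorname{tr}\Sigma})D$. Adding the truncation error proves (a). ∎

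### A.3 Proof of Theorem 1(b) and (c)

Our lower bounds divide the steps into consecutive blocks. The *lag* of a step is the number of earlier outcomes in its block that are unread when its action is chosen. If $m$ consecutive steps of a block contain $\nu$ readings, they form at most $\nu+1$ uninterrupted runs. For $m\ge2(\nu+1)$, their lags therefore sum to at least

$$\frac12\Big(\frac{m^2}{\nu+1}-m\Big)\ge\frac{m^2}{4(\nu+1)}. \tag{4}$$

**The instance for (b).** Discard zero eigenvalues and write $\theta_i=\sigma_ix_i$. Let $n=2(r+1)$ and $x_i=\sum_{s=1}^nx_{is}$, with independent $x_{is}\sim\mathcal N(0,1/n)$. Block $i$ has $n$ steps. At step $(i,s)$ the action is a label $w_{is}\in[0,1]$, and the outcome is $x_{is}$ for every label. Restricting labels to a fine finite grid changes the sequential value arbitrarily little and cannot help an $r$-round policy. We therefore compute with continuous labels.

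Let $\Phi$ be the standard normal distribution function, and put

$$F_i=\frac1n\sum_s\Big(w_{is}\Phi(x_i)-\frac{w_{is}^2}2\Big).$$

For a nonnegative unit vector $\alpha$, consider the reward $\sum_i\alpha_i\sigma_i(F_i+K\sqrt{1+x_i^2})$. For a large absolute constant $K$, it is convex and $(K+1)$-Lipschitz in $\theta$. Define $-c(w,v,\theta)$ to be its tangent plane at $v\in\mathbb R^p$, evaluated at $\theta$. This cost is linear, and it is bounded at $\theta=0$. No policy earns more than the convex reward. A sequential policy earns exactly that reward by taking $v=\theta$.

**Loss in one block.** Let $Y_{is}=\mathbb E[\Phi(x_i)\mid x_{i1},\dots,x_{i,s-1}]$. For every policy,

$$\mathbb EF_i=\frac1{2n}\sum_s\mathbb E\big[Y_{is}^2-(w_{is}-Y_{is})^2\big].$$

A sequential policy makes the second term vanish.

For an $r$-round policy, condition on its information at step $(i,s)$. Let $\ell$ be the lag and $m$ the sum of the read outcomes in the block. Then $Y_{is}$ is distributed as $f(m+\sqrt{\ell/n}\,g)$, where $g$ is standard normal and $f(u)=\Phi(u/\sqrt{2-(s-1)/n})$. Cauchy–Schwarz and Gaussian integration by parts give

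$$\operatorname{Var}Y_{is}\ge\frac\ell n\big(\mathbb Ef'(m+\sqrt{\ell/n}\,g)\big)^2\ge c_0\frac\ell n\,\mathbf 1\{|m|\le2\}.$$

The last step holds because the expectation is a centered normal density, with variance in $[1,2]$, evaluated at $m$.

Let $\mathcal E_i$ be the event that all partial sums in block $i$ lie in $[-2,2]$. Kolmogorov's inequality gives $\mathbb P(\mathcal E_i)\ge3/4$. Let $\nu_i$ count the readings in the block. By (4) and Cauchy–Schwarz, the loss in $\mathbb EF_i$ is at least

$$c_0\,\mathbb E\frac{\mathbf 1_{\mathcal E_i}}{1+\nu_i}\ge\frac{9c_0}{16(1+\mathbb E\nu_i)}. \tag{5}$$

**Choice of weights.** Let $\phi_i=\min\{(\sigma_i/\lambda)^{2/3},(\sigma_i/\lambda)^2\}$, with $\lambda$ chosen so that $\sum_i\phi_i=2r$. Take $\alpha_i=\sqrt{\phi_i/(2r)}$. Then

$$\alpha_i\sigma_i=\frac{\lambda}{\sqrt{2r}}\max\{\phi_i,\phi_i^2\}.$$

For all $\phi,\nu\ge0$ we have $\max\{\phi,\phi^2\}/(1+\nu)\ge\phi-\nu$. For $\phi\le1$, use $1/(1+\nu)\ge1-\nu$. For $\phi\ge1$, use $\phi^2/(1+\nu)\ge2\phi-1-\nu$.

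Since $\sum_i\mathbb E\nu_i\le r$, summing (5) with these weights gives a loss of at least $c_0\lambda\sqrt r$. Taking $k=\#\{i:\sigma_i\ge\lambda\}$ shows that $\Psi_r(\Sigma)\le3\lambda\sqrt{2r}$. Dividing the cost by $K+1$ proves (b).

**Removing $w$ from the cost.** Group the standardized coordinates of $\theta$ into consecutive triples $(x_i,y_i,y_i')$. Let

$$U(x,y,y')=\Phi(x)\chi(y)+K\sqrt{1+x^2}+K\sqrt{1+y^2}+2K|y'|,\qquad\chi(y)=e^{-y^2/2}.$$

The Hessian of $\Phi\chi$ dominates $-\operatorname{diag}(|\Phi''|+\Phi'^2,\ |\chi''|+\chi'^2)$. These entries have Gaussian decay, so $U$ is convex and Lipschitz for a large absolute $K$. Let $-c(v,\theta)$ be a supporting plane of $\sum_i\alpha_i\sigma_{3i}U(x_i,y_i,y_i')$ at $v$. Given all outcomes, the best $v$ is the posterior mean, and it earns this convex function evaluated there.

Poll $x_i$ as before. Let $\bar w_i$ and $q_i$ be the mean and the mean square of the labels in block $i$. After that block, let $\mathcal W$ force one noisy poll of $y_i$ and one of $y_i'$. Choose their noise levels, as functions of the labels, so that the two posterior means have standard deviations $s,s'$ satisfying

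$$(1+s^2)^{-1/2}=\frac{3+\bar w_i}4,\qquad K\,\mathbb E\sqrt{1+s^2g^2}+2Ks'\,\mathbb E|g|=2K-\frac{q_i}8.$$

For $K\ge1$, both solutions lie in $[0,1]$. Since $\mathbb E\chi(sg)=(1+s^2)^{-1/2}$, the expected value of $U$ at the posterior mean equals $\mathbb EF_i/4$ plus a constant that does not depend on the policy. The argument from (5) onward now proves (c). ∎

### A.4 Proof of Theorem 2

Write $\theta$ as $\Sigma^{1/2}$ times a standard normal vector. We may then assume $\Sigma=I$, with Lipschitz constant $L\sigma_1$. If $r<100p$, giving $\pi$ independent standard normals changes the cost by at most $2L\sigma_1\sqrt p$, which suffices. Otherwise let $\epsilon=5(p/r)\log(r/p)\le1/4$ and $s=1+2\epsilon^2$. Define

$$K_t=\Sigma_t+\epsilon^2I,\quad F_t=(1-\epsilon)I+\frac\epsilon sK_t,\quad \tilde K_t=K_tF_t^{-1},\quad J_t=K_t^{-1}-\frac1sI.$$

We have $\tilde K_t=(s/\epsilon)(I-(1-\epsilon)F_t^{-1})$ and $F_t=F_{t-1}-(\epsilon/s)a_ta_t^\top$. The Sherman–Morrison formula gives $\tilde K_{t-1}-\tilde K_t=b_tb_t^\top$, where

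$$b_t=\left(\frac{1-\epsilon}{1-(\epsilon/s)\,a_t^\top F_{t-1}^{-1}a_t}\right)^{1/2}F_{t-1}^{-1}a_t.$$

Since $(1-\epsilon)I\preceq F_t\preceq I$ and $|a_t|\le1$, we get $|a_t-b_t|\le C\epsilon|a_t|$.

Use these withdrawals with $R_0=\tilde K_0-K_0$. If the last reading covered step $\kappa$, then $R=\tilde K_t-K_\kappa$ after withdrawal $t$. Because $\tilde K_t^{-1}=(1-\epsilon)J_t+I/s$, solvency is equivalent to $(1-\epsilon)J_t\preceq J_\kappa$.

Take a reading just before any withdrawal that would violate this condition. The matrices $J_t$ increase, so each reading multiplies $\det J_\kappa$ by at least $1/(1-\epsilon)$. Also $\epsilon^3I\preceq J_t\preceq\epsilon^{-2}I$. There are therefore at most $5p\log(1/\epsilon)/\epsilon\le r$ readings.

Finally, $\tilde K_t-K_t=\epsilon K_t(I-K_t/s)F_t^{-1}$. Hence $0\preceq R_0\preceq2\epsilon^3I$. Moreover, $\bar R=\tilde K_T-K_T$ commutes with $\Sigma_T$ and satisfies $\bar R\preceq2\epsilon(\Sigma_T+\epsilon^2I)$. It follows that

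$$\big\|(\Sigma_T+\bar R)^{1/2}-\Sigma_T^{1/2}\big\|\le2\epsilon.$$

Couple (1) and (2) using the same transcript and the same standard normal vector. The difference of means, the difference of residuals, and $\xi_0$ each have expected norm at most $C\epsilon\sqrt p$. The theorem follows. ∎

### A.5 Proof of Theorem 3

**Upper bound.** If $r<2G$, the bound exceeds $\sqrt2$ and is trivial. Otherwise let $\epsilon=G/r$ and $\rho=\sqrt{1-\epsilon}$. Split steps so that $|h_t|\le1$. Use $R_0=\epsilon^2I$ and $b_t=\rho h_t$.

Put $M_t=\epsilon I+\sum_{s\le t}h_sh_s^\top$. After withdrawal $t$ we have $R=M_\kappa-\rho^2M_t$, where $\kappa$ is the last step read. Read whenever solvency requires it. As in A.4, the number of readings is at most $\epsilon^{-1}\log\det(M_T/\epsilon)\le G/\epsilon=r$.

We correct the shrinkage using ridge regression. Let

$$A_t=I+\sum_{s\le t}b_sb_s^\top,\qquad \hat\theta_t=A_t^{-1}\sum_{s\le t}b_sy_s,$$

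and give $\pi$ the value $y_t+(1-\rho)\langle h_t,\hat\theta_{t-1}\rangle$. With the coins of $\pi$, these values generate the same filtration $\mathcal G_t$.

Suppose first that $\xi_0\sim\mathcal N(R_0\theta,R_0)$, so Lemma 1 applies. Let $e_t=\hat\theta_t-\theta$. Then $A_te_t=A_{t-1}e_{t-1}+b_t\zeta_t$, with $\zeta_t$ conditionally standard normal. Sherman–Morrison gives

$$\mathbb E[e_t^\top A_te_t\mid\mathcal G_{t-1}]=e_{t-1}^\top A_{t-1}e_{t-1}-\frac{\langle b_t,e_{t-1}\rangle^2}{1+b_t^\top A_{t-1}^{-1}b_t}+b_t^\top A_t^{-1}b_t.$$

The denominator is at most 2, and the last terms sum to at most $\log\det A_T\le G$. So $\mathbb E\sum_t\langle b_t,e_{t-1}\rangle^2\le2(|\theta|^2+G)$. By the chain rule, the Kullback–Leibler divergence of the simulated transcript from the true one is

$$\frac{(1-\rho)^2}{2\rho^2}\,\mathbb E\sum_t\langle b_t,e_{t-1}\rangle^2\le\epsilon^2(|\theta|^2+G).$$

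The algorithm actually starts from $\mathcal N(0,R_0)$, whose divergence from $\mathcal N(R_0\theta,R_0)$ is $\epsilon^2|\theta|^2/2$. Data processing and the triangle inequality for $d_H$ prove (a).

**Lower bound.** There are $p$ blocks of $n$ steps. At step $(i,s)$ the action is a real number $w_{is}$, and the outcome is $\theta_i$ plus standard normal noise. Let $\theta\sim\mathcal N(0,I)$ and

$$\mathcal Z=\tfrac12\sum_{i,s}(w_{is}-\theta_i)^2.$$

We bound its Laplace transform, as in risk-sensitive control (Whittle 1981).

Fix $\gamma>0$ and any policy. Multiply the policy's current posterior for $\theta$ by $e^{-\gamma\mathcal Z'}$, where $\mathcal Z'$ consists of the terms of $\mathcal Z$ already chosen. The result is a multiple of a product Gaussian measure. Just before step $(i,s)$, coordinate $i$ has precision $D_s-\ell_{is}$, where $D_s=s+\gamma(s-1)$ and $\ell_{is}$ is the lag.

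Choosing $w_{is}$ multiplies the total mass by at most $(1+\gamma/(D_s-\ell_{is}))^{-1/2}$. Equality holds when $w_{is}$ is the mean of that coordinate. A reading preserves the mass in conditional expectation. Therefore

$$\mathbb E\Big[e^{-\gamma\mathcal Z}\prod_{i,s}\Big(1+\frac\gamma{D_s-\ell_{is}}\Big)^{1/2}\Big]\le1. \tag{6}$$

Now fix $\gamma=(p\sum_{s\le n}1/s)^{-1/2}\asymp G^{-1/2}$. Let $\pi$ be the sequential policy that always chooses the mean above, so that it attains equality in (6). Define

$$\Lambda(\gamma)=\frac p2\sum_s\log\Big(1+\frac\gamma{s+\gamma(s-1)}\Big),\qquad f=e^{\Lambda(\gamma)-\gamma\mathcal Z}.$$

Let $P$ and $Q$ be the joint laws of $(\theta,w)$ under $\pi$ and an $r$-round policy. Then $\mathbb E_Pf=1$. The inequalities $x/(1+x)\le\log(1+x)\le x$ give $2\Lambda(\gamma)-\Lambda(2\gamma)\le2$. Applying (6) at $2\gamma$ shows that $\mathbb Ef^2\le e^2$ under both laws.

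Since $D_s+\gamma\le2s$, the function $\log(1+\gamma/D)$ has derivative at most $-\gamma/(4s^2)$ on $(0,D_s]$. Hence the product in (6) is at least

$$\exp\Big(\Lambda(\gamma)+\frac\gamma8\sum_{i,s}\frac{\ell_{is}}{s^2}\Big).$$

In each block, consider the cells $2^j<s\le2^{j+1}$ with $4r\le2^j\le n/2$. There are $m\ge c_0G$ cells in total. By (4), a cell with $\nu$ readings contributes at least $1/(16(\nu+1))$ to the last sum. By Cauchy–Schwarz, that sum is at least $m^2/(16(m+r))$ on every path. Consequently

$$\mathbb E_Pf-\mathbb E_Qf\ge1-\exp\Big(-\frac{c_0G^{3/2}}{G+r}\Big)\ge c_0'\min\{1,G^{3/2}/r\},$$

for an absolute $c_0'>0$. Another application of Cauchy–Schwarz bounds the left side by

$$d_H(P,Q)\,(2\mathbb E_Pf^2+2\mathbb E_Qf^2)^{1/2}\le2e\,d_H(P,Q).$$

Finally, $d_H^2(P,Q)\le\mathbb E_\theta\, d_H^2(P_\theta,Q_\theta)$. This proves (b). ∎

### A.6 Proof of Theorem 4

Constants in this proof may depend on $A$ and $B$. Let $G=p\log(3+T)$, and let $\epsilon,\eta>0$ be small. Put

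$$M_t=I+\sum_{s\le t}X_sX_s^\top,\qquad q_t=\epsilon^{-1}\operatorname{tr}(X_t^\top M_t^{-1}X_t).$$

Then $\sum_tq_t\le\epsilon^{-1}\log\det M_T\le G/\epsilon$.

**A running estimate.** Let $y_t$ be the outcomes given to $\pi$. We use an online Newton step (Hazan et al. 2007). Choose $K$ so that $\nabla^2A\succeq I/K$ on the ball of radius $B$. Start from $\hat\theta_0=0$, and write $\hat u_t=X_t^\top\hat\theta_{t-1}$ and $\Delta_t=u_t-\hat u_t$. Let $\hat\theta_t$ be the projection, in the $M_t$-norm, of

$$\hat\theta_{t-1}+KM_t^{-1}X_t(y_t-\nabla A(\hat u_t))$$

onto $\{|\theta|\le B\}$. Suppose the transcript has its true law. Expanding the square bounds the conditional expected increment of $\|\hat\theta_t-\theta\|_{M_t}^2$ by

$$|\Delta_t|^2-2K\langle\Delta_t,\nabla A(u_t)-\nabla A(\hat u_t)\rangle+C\epsilon q_t\le-|\Delta_t|^2+C\epsilon q_t.$$

Under that law, therefore, $\mathbb E\sum_t|\Delta_t|^2\le CG$.

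**Approximate deposits and withdrawals.** Drop the index $t$. Let $R\succ0$ satisfy $\operatorname{tr}(X^\top R^{-1}X)\le2q$. Let $\xi\sim\mathcal N(R\theta,R)$ be independent of an outcome $y$ with natural parameter $u$. With $V=\nabla^2A(\hat u)$, define a deposit by

$$\xi'=\xi+X(y-\nabla A(\hat u)+V\hat u),\qquad R'=R+XVX^\top.$$

We claim that

$$\mathrm{TV}\big(\xi',\mathcal N(R'\theta,R')\big)\le C\sqrt q\,(q+|\Delta|^2). \tag{7}$$

Replacing $y-\nabla A(\hat u)$ by a $\mathcal N(V\Delta,V)$ vector would make the law exact. The two vectors have means differing by $O(|\Delta|^2)$, second moments differing by $O(|\Delta|)$, and bounded third absolute moments. For any measurable $0\le f\le1$, the function $x\mapsto\mathbb Ef(\xi+Xx)$ has $j$th derivatives of size $O(q^{j/2})$ for $j\le3$. Taylor's theorem bounds the distance by $C(\sqrt q|\Delta|^2+q|\Delta|+q^{3/2})$, which proves (7).

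By the factorization criterion, $\xi'$ is sufficient for $\theta$ in the pair $(\xi,y)$. So the conditional law of $(\xi,y)$ given $\xi'$ does not involve $\theta$. A withdrawal applies this conditional law to a stock with covariance $R'$, leaving covariance $R$. Its error is also bounded by (7).

**The policy.** Start with $R=\epsilon I$ and $\xi\sim\mathcal N(0,R)$. At step $t$, execute the action of $\pi$ and proceed as follows.

1. Draw $\zeta_t\sim\mathcal N(\epsilon\hat u_t,\epsilon I)$. Add $X_t\zeta_t$ to $\xi$ and $\epsilon X_tX_t^\top$ to $R$.
2. If the sum of $q_s$ over unread steps, including $t$, is at most $\eta$, withdraw $y_t$.
3. Otherwise take a reading, set $y_t=z_t$, and deposit the other newly read outcomes.

There are at most $G/(\epsilon\eta)$ readings. Since $X_sV_sX_s^\top\preceq Cq_s\epsilon M_t$ for $s\le t$, we have $R\succeq(1-C\eta)\epsilon M_t\succeq\epsilon M_t/2$ after each operation of step $t$. Thus (7) applies to every deposit and withdrawal.

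**Total error.** Call the state *ideal* if the transcript of $\pi$ has its true law and, given that transcript, the stock is $\mathcal N(R\theta,R)$ and the unread outcomes have their true laws, all independently. The initial state is within total variation distance $B\sqrt\epsilon$ of ideal. Applied to an ideal state, operation 1 introduces error at most $\epsilon\sqrt{q_t}\,|\Delta_t|$. Each deposit or withdrawal introduces at most the error (7), with $q\le\eta$, and each outcome causes at most one of each.

Markov kernels contract total variation, so these errors add, with expectations taken under the true law. Their total is at most $C(G\sqrt\epsilon+G\sqrt\eta/\epsilon)$. Take $\epsilon=c_0\delta^2/G^2$ and $\eta=c_0(\delta\epsilon/G)^2$ with $c_0$ small. The error is then at most $\delta$, and there are at most $CG^9/\delta^8$ readings. ∎
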